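# On Information Balance and Deadlock in Multi-Week Bandit Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deconfounded Thompson sampling was designed for experiments with day-of-week effects, and it identifies the best arm at the optimal asymptotic rate when contexts are i.i.d. We ask what happens when the day-of-week experiment runs for more than one week. With three or more arms, the algorithm deadlocks: each suboptimal arm is all but excluded from some day of the week. If a day has $m$ periods, a week then yields order $\log m$ units of evidence, whereas uniform randomization yields order $m$. Under the default tuning, this happens on every instance with a unique best arm, with probability tending to one as $m$ grows. The experiment is longer than necessary by a factor of order $m/\log m$, and no stopping rule can repair the loss. The cause is information balance, the property that makes the algorithm optimal under i.i.d. contexts. Updating the sampling probabilities only once a week restores the i.i.d. rate.

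## 1 Paper Summary

Qin and Russo [2021] introduced *deconfounded Thompson sampling* (DTS), a top-two algorithm that controls for observed contexts while searching for the arm with the best population average. They gave two guarantees. One bounds Bayesian simple regret for any order of contexts. The other shows that DTS stops as early as asymptotically possible, but assumes i.i.d. contexts. Their motivating example lasts a single week. An experimenter who waits for a stopping rule will see that week repeat.

**Example 1** (Several weeks). *A week has $d$ days and each day has $m$ periods. The context is the day of the week. Arm $i$ has mean reward $\theta_{i,x}$ on day $x$. The experiment continues, week after week, until the decision-maker is confident about which arm maximizes $(\theta_{i,1}+\cdots+\theta_{i,d})/d$.*

This looks like a harmless departure from i.i.d. contexts. The model is correctly specified, there is no delay, and every week reproduces the population distribution exactly. We show that DTS nevertheless becomes slower than uniform randomization by an unbounded factor.

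### 1.1 Failure of Information Balance

Top-two algorithms divide their effort among suboptimal arms so that the evidence against them grows in step. In stationary problems, this *information balance* leads to the optimal allocation [Russo, 2020, Qin et al., 2017, Jourdan et al., 2022]. Bandyopadhyay et al. [2024] show that the fluid dynamics of their top-two rule reach that allocation from any initial condition.

An informal calculation shows what changes in Example 1. Take two days and two equally poor arms, 2 and 3. Let $N_{j,x}$ count the samples of arm $j$ on day $x$. Balance asks for equal variances:

$$\frac1{N_{2,1}}+\frac1{N_{2,2}}=\frac1{N_{3,1}}+\frac1{N_{3,2}}.$$

On day 1 only the first term on each side can move, so $1/N_{2,1}-1/N_{3,1}$ stays constant. On day 2 it stays constant trivially. If this conserved quantity is positive, then $N_{2,1}$ and $N_{3,2}$ remain bounded forever. Arm 3 receives day 1 and arm 2 receives day 2, although each needs the other day.

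The feedback resembles the monopoly phenomenon in urns with superlinear reinforcement [Davis, 1990, Drinea et al., 2002]. Randomization softens it only slightly. An arm whose evidence is ahead by $y$ is sampled with probability about $e^{-y}$, so in one day it can get ahead by about $\log m$.

Earlier failures under time variation have other causes. The counterexamples of Qin and Russo [2021] concern UCB and algorithms that ignore the context or pursue a different target. Zierahn et al. [2026] show that Track-and-Stop fails under unobserved adversarial shifts. The optimality results for population-average objectives of Kato and Ariu [2021] and Russac et al. [2021] assume that contexts are i.i.d. or chosen by the experimenter.

### 1.2 Theoretical Results

1. *Deadlock on every instance.* With $k\ge3$ arms and long days, DTS has positive probability of entering a permanent deadlock. It then gathers between $\log m-O(1)$ and $d\log m+O(1)$ nats of evidence per week. The probability tends to one as $m\to\infty$ whenever the limiting coin bias exceeds $1/5$. This covers the default fair coin for every $k$, and optimal tuning for $k\le16$. It holds even if the true rewards have no day-of-week effects.

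2. *Recovery by updating less often.* If the sampling probabilities are recomputed once a week, DTS almost surely attains its i.i.d. rate. Recomputing them at times $1,4,9,\ldots$ also works, and does not require knowing the period.

The first result contradicts neither guarantee of Qin and Russo [2021]. It shows that their optimality guarantee does not extend to the context pattern that motivates the algorithm. It concerns the top-two rule of that paper; the later paper Qin and Russo [2022] uses the name DTS for a rule without resampling.

Our results describe the high-confidence regime with long days. For limiting coin biases at most $1/5$, we prove only that deadlock has positive probability.

## A Problem Formulation

There are $k\ge3$ arms and $d\ge2$ contexts. Day $n$ consists of periods $(n-1)m+1,\ldots,nm$, and its context is the $x\in[d]$ with $x\equiv n\pmod d$. Playing arm $I_t$ in context $X_t$ immediately reveals $\theta_{I_t,X_t}$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. Under the algorithm's prior, the vectors $\theta_i\in\mathbb R^d$ are independent Gaussians with a positive definite covariance $\Sigma$.

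Let $\mu_i=d^{-1}\sum_x\theta_{i,x}$. We condition throughout on a fixed $\theta$ with a unique best arm, labeled 1. The other arms are *challengers*. Their gaps are $\Delta_j=\mu_1-\mu_j$, and $\Delta_2$ is the smallest.

**Posterior quantities.** A subscript $t$ refers to the history $H_t$ of the first $t$ observations. Let $N_{t,i,x}$ count the samples of arm $i$ in context $x$, and put $\underline N_{t,i}=\min_xN_{t,i,x}$. Write $\hat\theta_t$ for the posterior mean of $\theta$, and $N(\hat\mu_{t,i},s_{t,i}^2)$ for the posterior of $\mu_i$. Let $\alpha_{t,i}$ be the posterior probability that arm $i$ is best. For challengers $j$, define

$$Z_{t,j}=\frac{\hat\mu_{t,1}-\hat\mu_{t,j}}{\sqrt{s_{t,1}^2+s_{t,j}^2}},\qquad \ell_{t,j}=\frac{Z_{t,j}^2}2,\qquad L_t=\min_{j\ne1}\ell_{t,j},\qquad M_t=\max_{j\ne1}\ell_{t,j}.$$

We call $L_t$ the *evidence*. When $\alpha_{t,1}\to1$, it is asymptotic to $-\log(1-\alpha_{t,1})$.

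**The algorithm.** DTS draws from $\alpha_t$ until it has two distinct arms, and plays the first with probability $\beta_t$. Thus it plays arm $i$ in period $t+1$ with probability

$$\psi_{t,i}=\alpha_{t,i}\Big(\beta_t+(1-\beta_t)\sum_{l\ne i}\frac{\alpha_{t,l}}{1-\alpha_{t,l}}\Big).\tag1$$

We assume that $\beta_t\in[\underline\beta,1-\underline\beta]$ for some $\underline\beta>0$. We also assume that, for $\hat\mu_t$ near $\mu$, the bias $\beta_t$ is a fixed Lipschitz function of $\hat\mu_t$. Its value at $\mu$ is denoted by $\beta$.

Constant biases qualify. So does the tuning in Algorithm 2 of Qin and Russo [2021], by the implicit function theorem. That tuning gives $\beta=1/(1+\sum_{j\ne1}q_j)$ for positive numbers with $\sum_jq_j^2=1$. Hence $\beta\ge1/(1+\sqrt{k-1})$, which exceeds $1/5$ when $k\le16$.

**Performance measures.** Given a per-period cost $c$, their stopping time $\tau_c$ is the first $t$ at which the empirical leader's z-scores against all other arms reach $\Phi^{-1}(1-c/(kt^2))$. Define

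$$\Gamma_\beta^{-1}=\max_{p:\,p_1=\beta}\ \min_{j\ne1}\frac{\Delta_j^2}{2\sigma^2(1/\beta+1/p_j)},\qquad\Gamma=\min_\beta\Gamma_\beta,\tag2$$

where $p$ ranges over probability vectors. The maximizer $p^\beta$ equalizes the $k-1$ terms. Optimal tuning gives $\Gamma_\beta=\Gamma$.

For i.i.d. uniform contexts, Proposition 3 of Qin and Russo [2021] bounds $\mathbb E[\tau_c]/\log(1/c)$ asymptotically by $\Gamma$ under optimal tuning, and by $2\Gamma$ under a fair coin. The constant $\Gamma$ remains the benchmark in Example 1. Adding a constant to all of an arm's daily means generates an ordinary Gaussian bandit family, whose fixed-confidence complexity is $\Gamma$ [Garivier and Kaufmann, 2016]. Uniform randomization has $L_t/t\to\Delta_2^2/(4k\sigma^2)$. None of these constants depends on $m$.

## B Result 1: Deadlock on Every Instance

For a constant $A$, the *deadlock event* $\mathcal D$ is the event that $\hat\theta_t\to\theta$ and

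$$\liminf_{W\to\infty}\frac{L_{Wdm}}W\ge\log m-A,\qquad\limsup_{t\to\infty}\frac{L_t}{t/m}\le\log m+A,\tag3$$

$$\limsup_{t\to\infty}\frac{\underline N_{t,j}}t\le\frac{A\log m}m\quad\text{for every challenger }j.\tag4$$

**Proposition 1.** *There is a constant $A$, independent of $m$, such that under DTS:*

1. *$\mathbb P(\mathcal D)>0$ for all sufficiently large $m$.*
2. *If $\beta>1/5$, then $\mathbb P(\mathcal D)\to1$ as $m\to\infty$.*

The leading terms in (3) involve neither the gaps nor the noise level. The next statement converts the loss of evidence into experiment length.

**Corollary 1.** *Fix a sufficiently large $m$. On $\mathcal D$,*

$$\frac m{\log m+A}\le\liminf_{c\to0}\frac{\tau_c}{\log(1/c)}\le\limsup_{c\to0}\frac{\tau_c}{\log(1/c)}\le\frac{dm}{\log m-A}.$$

*Suppose instead that DTS is paired with any almost surely finite stopping times $\tau'_c$ and any selection rules whose expected simple regret is $O(c\log(1/c))$ on each instance with a unique best arm. Then, for a constant $C$ independent of $m$,*

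$$\liminf_{c\to0}\frac{\mathbb E[\tau'_c]}{\log(1/c)}\ge\mathbb P(\mathcal D)\,\frac m{C\log m}.$$

## C Result 2: Recovery by Updating Less Often

Fix deterministic times $0=t_0<t_1<\cdots$ with $t_{r+1}/t_r\to1$, such that each context's share of $(t_r,t_{r+1}]$ tends to $1/d$. Both $t_r=rdm$ and $t_r=r^2$ qualify. *Refreshed DTS* draws its arms from $\psi_{t_r}$ throughout $(t_r,t_{r+1}]$.

**Proposition 2.** *For every $m$, refreshed DTS satisfies, almost surely,*

$$\frac{N_{t,i,x}}t\to\frac{p_i^\beta}d,\qquad\frac{L_t}t\to\frac1{\Gamma_\beta},\qquad\frac{\tau_c}{\log(1/c)}\to\Gamma_\beta.$$

The proofs occupy the remaining sections. Section E shows that a sufficiently low rate of evidence leads to permanent deadlock. Section F shows that DTS cannot keep all counts growing linearly. Section G combines the two.

## D Preliminaries

Constants $C$ may change from line to line. They, and the constants in $O,\lesssim,\asymp$, depend on the instance, prior and tuning rule, but not on $m$ or $t$. Except in the proof of Proposition 2, $m$ is large, and $o(1)$ refers to $m\to\infty$ unless stated otherwise. We drop subscripts when they are clear.

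Let $\bar R_x$ be an arm's sample mean in context $x$, set to zero if there are no samples. Let $\chi_x$ be the posterior covariance of $\theta_{i,x}$ and $\mu_i$.

**Lemma 1.** *For each arm, $1/(1+\underline N)\lesssim s^2\lesssim1$ and $\|\hat\theta\|\lesssim1+\|\bar R\|$. If $\underline N\ge1$, then*

$$\chi_x=\frac{\sigma^2}{dN_x}\big(1+O(1/\underline N)\big),\qquad s^2=\frac1d\sum_x\chi_x,\qquad|\hat\theta_x-\bar R_x|\lesssim\frac{1+\|\bar R\|}{N_x}.$$

*Proof.* Put $D=\operatorname{diag}(N_x)/\sigma^2$, $P=(\Sigma^{-1}+D)^{-1}\preceq\Sigma$ and $X_{\rm pop}=(1/d,\ldots,1/d)$. Then $\chi=PX_{\rm pop}$ and $s^2=X_{\rm pop}^\top\chi$. Cauchy–Schwarz gives $s^2\ge d^{-2}/(P^{-1})_{xx}$ for every $x$.

If $\underline N\ge1$, then $P\preceq D^{-1}$, so $\|\chi\|\lesssim1/\underline N$. The formula for $\chi_x$ follows from $D\chi=X_{\rm pop}-\Sigma^{-1}\chi$.

With $\theta^0$ the prior mean, the claims about $\hat\theta$ follow from $\hat\theta-\bar R=P\Sigma^{-1}(\theta^0-\bar R)$ and $D(\hat\theta-\bar R)=\Sigma^{-1}(\theta^0-\hat\theta)$. ∎

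Write $\bar\Phi=1-\Phi$. On $[0,\infty)$, the function $e^{z^2/2}\bar\Phi(z)$ decreases and $ze^{z^2/2}\bar\Phi(z)$ increases.

**Lemma 2.** *We always have $\psi_i\gtrsim\bar\Phi((\max_l\hat\mu_l-\hat\mu_i)/s_i)$. If $\alpha_1\ge1/2$, then $\psi_1=\beta_t+O(e^{-L})$ and*

$$\psi_j\le e^{L-\ell_j}\quad\text{for every challenger }j.\tag5$$

*Proof.* Arm $i$ wins a posterior draw if it exceeds $\max_l\hat\mu_l$ and every other arm falls below its own mean. Together with $\psi_i\ge\underline\beta\alpha_i$, this gives the first claim.

If $\alpha_1\ge1/2$, all $Z_j$ are nonnegative, and

$$\alpha_j\le\bar\Phi(Z_j),\qquad\bar\Phi(\sqrt{2L})\le1-\alpha_1\le k\bar\Phi(\sqrt{2L}).\tag6$$

By (1), $\psi_1=\beta_t+O(1-\alpha_1)$ and $\psi_j\le\alpha_j/(1-\alpha_1)$. The remaining claims follow. ∎

**The typical event.** Generate in advance an independent sequence of noise variables for each pair $(i,x)$, to be used in order. Let $S_{i,x}(n)$ be the sum of its first $\lfloor n\rfloor$ entries. Let $\mathcal T$ be the event that the following hold for all $i$ and $x$.

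- (T1) $|S_{i,x}(n)|\le n^{3/5}$ for all integers $n\ge\sqrt m$.
- (T2) $|S_{i,x}(n')-S_{i,x}(n)|\le\sqrt{n'-n}\,\log m$ for all integers $0\le n<n'\le m^2$.
- (T3) In every interval $(s,t]$, the number of plays of arm 1 in context $x$ is within $\sqrt{t-s}\,\log(mt)$ of the sum of their conditional probabilities.
- (T4) No arm played in the first $m^2$ periods had conditional probability below $m^{-3}$ when it was played.

Gaussian tails, Azuma's inequality and union bounds give $\mathbb P(\mathcal T)\to1$ under any allocation rule.

**Regular times.** Put $\kappa=\min(\beta,1-\beta)/(4dk)$. A time $t\ge2dm$ is *regular* if:

- (R1) $N_{t,i,x}\ge\sqrt m$ and $|\hat\theta_{t,i,x}-\theta_{i,x}|\le N_{t,i,x}^{-1/3}$ for all $i,x$.
- (R2) $N_{t,1,x}\ge\kappa t$ and $\max_{j\ne1}N_{t,j,x}\ge\kappa t$ for all $x$.

By Lemmas 1 and 2, (R1) implies

$$\hat\mu_1-\hat\mu_j\asymp1,\qquad\ell_j\asymp\min(\underline N_1,\underline N_j),\qquad\alpha_1\ge\tfrac12,\qquad\psi_1=\beta+o(1).\tag7$$

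At regular times, therefore, $\ell_j\asymp\underline N_j$.

**Lemma 3.** *For each $\epsilon>0$ there is $\gamma>0$ such that, with probability at least $1-\epsilon-o(1)$ under DTS, all counts at time $dm$ are at least $\gamma m$ and every $t\ge2dm$ is regular.*

*Proof.* Choose $B$ so that, with probability at least $1-\epsilon$, we have $|S_{i,x}(n)|\le Bn^{3/5}$ for all $i,x,n$. By Azuma's inequality, with probability $1-o(1)$, each arm's number of plays in each interval of the first week is within $m^{2/3}$ of the sum of its probabilities. Work on these events and on $\mathcal T$, and let constants depend on $B$.

Posterior means are bounded. By Lemmas 1 and 2, for each fixed $K$, an arm with $\underline N_i\le K$ has $\psi_i$ bounded below. Each arm therefore receives $\gtrsim m$ samples on each of the first $d-1$ days, and more than $K$ samples in the first half of day $d$.

Take $K$ large. From then on, the first three relations in (7) hold, and $\psi_1$ is bounded away from 0 and 1. Arm 1 receives $\gtrsim m$ samples in the third quarter of day $d$, and some challenger $h$ receives $\gtrsim m$ in the fourth. Just before the last of these, $\ell_h\gtrsim m$. By (5) and (T4), $L\ge\ell_h-3\log m\gtrsim m$. Hence all counts are $\gtrsim m$.

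Now (T1) and Lemma 1 give (R1) for all $t\ge dm$. For $t\ge2dm$, each context occupies at least $t/(3d)$ periods of $(dm,t]$. Thus (7) and (T3) give (R2). ∎

## E Low Evidence Leads to Deadlock

We first measure the effect of one observation.

**Lemma 4.** *Let $t$ be regular, $j$ a challenger, $i\in\{1,j\}$ and $x=X_{t+1}$. Put*

$$a=\ell_{t,j}/N_{t,i,x},\qquad\varepsilon=\hat\theta_{t,i,x}-\theta_{i,x},\qquad J=\ell_{t+1,j}-\ell_{t,j}.$$

*Then $a\lesssim1$ and, conditional on $H_t$ and $I_{t+1}=i$,*

$$\mathbb E\,e^J\le e^{C(a^2+\varepsilon^2)},\qquad\mathbb E\,e^{-J/2}\le e^{-a^2/C+C\varepsilon^2}.$$

*Proof.* The bound on $a$ follows from (7). Let $q\asymp1$ be the posterior predictive variance of the reward, and put $v=\chi_x^2/(q(s_1^2+s_j^2))$. Gaussian updating gives

$$Z_{t+1,j}=\frac{Z_{t,j}+\sqrt v\,\xi}{\sqrt{1-v}},$$

where, under the true $\theta$, $\xi$ is Gaussian with mean $\nu=O(|\varepsilon|)$ and variance at most 1.

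By Lemma 1 and (7), $\tilde a:=Z_{t,j}\sqrt v\asymp a$. Since $Z_{t,j}^2\gtrsim\sqrt m$, we have $v\le\min(\tilde a^2,1/10)$. Moreover,

$$J=\frac{\tilde a^2+2\tilde a\xi+v\xi^2}{2(1-v)}.$$

The first inequality follows from Cauchy–Schwarz and the moment generating functions of $\xi$ and $\xi^2$. For the second, drop $v\xi^2$ and put $a'=\tilde a/(1-v)$. Then

$$\log\mathbb E\,e^{-J/2}\le-\frac{(1-v)a'^2}4+\frac{a'^2}8+\frac{a'|\nu|}2\le-\frac{a'^2}{20}+\frac{5\nu^2}4.\qquad∎$$

On each day, some challenger already has many samples in the current context. If evidence is low, Lemma 4 says that more samples barely move its score. By (5), the other challengers cannot move far past it.

**Lemma 5.** *There are constants $\delta,A>0$ with the following property. Suppose an algorithm follows DTS after a stopping time $T$. Then the probability that $\mathcal D$ fails while*

$$T<\infty,\qquad M_T+m\le\delta T,\qquad\text{and every }t\ge T\text{ is regular}\tag8$$

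*is at most $ke^{-m}$.*

*Proof.* **Step 1: at most $\log m+O(1)$ per day.** At time $T$, and at the start of each later day, designate a challenger $h$ with the most samples in the upcoming context $x$. Until regularity fails, $N_{t,h,x}\ge\kappa t/2$ throughout that day. For a large constant $C_1$, put

$$r_t=C_1\big((M_t/t)^2+t^{-2/3}\big).$$

By Lemma 4, playing arm 1 or arm $h$ multiplies each $e^{\ell_j}$ by at most $e^{r_t}$ in expectation. Playing another challenger $j$ changes only $e^{\ell_j}$, which it multiplies by at most $C$ in expectation. By (5), this play has probability at most $e^{\ell_h-\ell_j}$. Hence

$$\mathbb E[e^{\ell_{t+1,j}}\mid H_t]\le e^{r_t}e^{\ell_{t,j}}+C\,\mathbf 1\{j\ne h\}\,e^{\ell_{t,h}}.\tag9$$

Let $\rho_t\in[m]$ count the remaining periods, including $t+1$, of the day containing $t+1$. With $C_2=kC$, define

$$Y_t=\sum_{j\ne1}e^{\ell_{t,j}}+C_2\rho_te^{\ell_{t,h}},\qquad\lambda=\log(1+C_2m).$$

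Within a day, the decrease in $\rho_t$ pays for the last term of (9). At a day boundary, resetting $\rho_t$ and $h$ multiplies $Y_t$ by at most $e^\lambda$. Therefore

$$Y_t\exp\Big(-\lambda\lfloor t/m\rfloor-\sum_{s=T}^{t-1}r_s\Big),$$

stopped at the first irregular time, is a nonnegative supermartingale. Its initial value is at most $ke^{M_T}$. By Ville's inequality, outside an event of probability $ke^{-m}$, (8) implies

$$M_t\le\delta T+\lambda t/m+\sum_{s=T}^{t-1}r_s\qquad\text{for all }t\ge T.$$

For large $m$, we have $3C_1t^{1/3}\le2\sqrt t\le m+t/m$. Since $m\le\delta T$,

$$M_t\le2\delta T+(\lambda+1)t/m+C_1\sum_{s=T}^{t-1}(M_s/s)^2.$$

Take $\delta=1/(36C_1)$. Induction on $t$ gives

$$M_t\le3\delta T+(\lambda+2)t/m.\tag{10}$$

Indeed, (10) at earlier times bounds the last term of the preceding display by

$$36C_1\delta^2T+2C_1(\lambda+2)^2t/m^2\le\delta T+t/m.$$

This proves the upper bound in (3). It also proves (4), since $\ell_j\asymp\underline N_j$.

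**Step 2: a lower bound on sampling probabilities.** Work on the event where (8) and (10) hold. In a posterior draw, challenger $j$ wins if it beats arm 1, arm 1 exceeds $\hat\mu_1-\Delta_2/2$, and the other challengers fall below that level. Thus

$$\alpha_j\ge2^{2-k}\big[\bar\Phi(Z_j)-\bar\Phi(\Delta_2/(2s_1))\big].$$

We have $s_1^{-2}\gtrsim t$, while (10) gives $Z_j^2\lesssim t(\log m)/m$ for large $t$. So $\Delta_2/(2s_1)\ge2Z_j\ge2$, and $\alpha_j\gtrsim\bar\Phi(Z_j)$. By (1) and (6), for all large $t$,

$$\psi_j\gtrsim\frac{\bar\Phi(Z_j)}{\bar\Phi(\sqrt{2L})}\ge\sqrt{L/\ell_j}\;e^{L-\ell_j}\ge\frac{e^{L-\ell_j}-e^{-L}}{\sqrt2}.\tag{11}$$

For the last inequality, consider $\ell_j\le2L$ and $\ell_j>2L$ separately.

If some count of challenger $j$ stayed bounded, so would $Z_j$. Then (11) would bound $\psi_j$ below, contradicting the conditional Borel–Cantelli lemma. Hence all counts diverge, and $\hat\theta_t\to\theta$.

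**Step 3: at least $\log m-O(1)$ per week.** Call $t$ *settled* if it is regular, (11) holds, and all counts exceed $m^3$. On our event, all large times are settled.

Put $f_{t,j}=e^{-\ell_{t,j}/2}$ and $f_t=\sum_jf_{t,j}$. Let $x_j$ be a context in which $j$ had the fewest samples at the start of the current week. At settled times $N_{j,x_j}\le2\underline N_j$, so playing $j$ in context $x_j$ has $a\gtrsim1$ in Lemma 4. Also $\varepsilon^2\le m^{-2}$, $e^{-L}\le m^{-2}$ and $e^{L-\ell_j}\ge f_j^2/f^2$. Lemma 4 and (11) give

$$\mathbb E[f_{t+1,j}\mid H_t]\le\Big(1+\frac1m\Big)f_{t,j}-\mathbf 1\{X_{t+1}=x_j\}\frac{f_{t,j}^3}{Cf_t^2}.\tag{12}$$

Fix $W_0$, and set all $f_{t,j}$ to zero from the first unsettled time $t\ge W_0dm$. With $0/0=0$, (12) then holds at all times from $W_0dm$ on.

Condition on the start of a later week, and normalize $f$ to equal 1 there, unless it is zero. Throughout that week $\mathbb Ef_t\le e^d$. By Hölder's inequality, $\phi_t=\mathbb Ef_{t,j}$ satisfies

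$$\phi_{t+1}\le(1+1/m)\phi_t-\phi_t^3/C$$

during day $x_j$. Let $g_s$ be $(1+1/m)^{-s}$ times the value of $\phi$ after $s$ periods of that day. Then $g_{s+1}\le g_s-g_s^3/C$, so $g_{s+1}^{-2}\ge g_s^{-2}+2/C$ while these numbers are positive. Thus $\phi\lesssim m^{-1/2}$ at the end of that day, and also at the end of the week.

Summing over $j$ shows that $(\sqrt m/C)^Wf_{Wdm}$, for $W\ge W_0$, is a nonnegative supermartingale. It is almost surely bounded. Taking a union over $W_0$ proves the lower bound in (3). ∎

## F Linear Growth Cannot Last

This section makes the conservation law of Section 1.1 rigorous. If all counts grew linearly, the imbalance present at a fixed early day would have to be canceled almost exactly by later noise. Such a cancellation is unlikely.

There is one obstacle. With unequal gaps, samples of arm 1 raise different z-scores at different speeds, and could by themselves push the scores out of balance. The condition $\beta>1/5$ rules this out.

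**Lemma 6.** *Suppose $\beta>1/5$, and fix $\eta>0$. Let $\mathcal A$ be the event that $\mathcal T$ holds and $N_{t,i,x}\ge\eta t$ for all $i,x$ and all $dm\le t\le m^2$. Under DTS, $\mathbb P(\mathcal A)\to0$.*

*Proof.* Here constants may depend on $\eta$, and $\tilde O$ also hides powers of $\log m$. Until Step 5 we work on $\mathcal A$, at times in $[dm,m^2]$. Define

$$b_j=\frac{\sigma^2}{d^2\Delta_j^2},\qquad u_{t,j,x}=b_j\Big(\frac1{N_{t,1,x}}+\frac1{N_{t,j,x}}\Big),\qquad U_{t,j}=\sum_xu_{t,j,x},$$

$$\omega_{t,i}=\frac1d\sum_x\frac{S_{i,x}(N_{t,i,x})}{N_{t,i,x}},\qquad E_{t,j}=\frac{2U_{t,j}(\omega_{t,1}-\omega_{t,j})}{\Delta_j}.$$

Note that $b_2=\max_jb_j$. Put $V_{t,j}=Z_{t,j}^{-2}$ and $V_t=\max_jV_{t,j}$.

By (T2), $\omega_{t,i}=\tilde O(t^{-1/2})$, and $\omega_{t,i}-\omega_{s,i}=\tilde O(\sqrt{t-s}/s)$ for $s<t$. Lemma 1 gives $\hat\mu_{t,i}=\mu_i+\omega_{t,i}+O(1/t)$. A Taylor expansion now yields

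$$V_{t,j}=U_{t,j}-E_{t,j}+\tilde O(t^{-2}),\qquad E_{t,j}=\tilde O(t^{-3/2}),\qquad E_{t,j}-E_{s,j}=\tilde O\Big(\frac{\sqrt{t-s}}{s^2}\Big).\tag{13}$$

Lemma 2 and the Lipschitz assumption give $\psi_{t,1}=\beta+\tilde O(t^{-1/2})$.

By (5) and (T4), a challenger is played only when $\ell_j-L\le3\log m$. Since $L_t\gtrsim t$, and one period changes each $V_{t,j}$ by $\tilde O(t^{-2})$,

$$I_t=j\ne1,\ t>dm\quad\Longrightarrow\quad V_{t,j}\ge V_t-\tilde O(t^{-2}).\tag{14}$$

We will repeatedly use that each arm's last play up to time $t$ occurs at a time $s\ge\eta t$.

**Step 1: arm 2 has relatively many samples in every context.** Fix a challenger $l\ge3$ and a time $t\ge2dm/\eta$. While $l$ is not played, $U_2-U_l$ cannot increase, because $b_2\ge b_l$. Applying (13) and (14) at the last play of $l$ gives

$$U_{t,2}-U_{t,l}\le\tilde O(t^{-3/2}).\tag{15}$$

Consider an interval $(a,a']$ within one day of context $x$, with $a\ge t$. Suppose arm 2 is played in it, for the last time at $s$. By (13) and (14), $U_{s,2}-U_{s,l}\ge-\tilde O(a^{-3/2})$. Compare this with (15) at time $a$. Since plays of arm 1 cannot increase $U_2-U_l$,

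$$\frac{b_2}{N_{a,2,x}}-\frac{b_2}{N_{a',2,x}}\le\frac{b_l}{N_{a,l,x}}-\frac{b_l}{N_{a',l,x}}+\tilde O(a^{-3/2}).$$

This also holds if arm 2 is not played. Summing over the days of context $x$ in $(t,m^2]$, including any partial day, gives

$$\frac{b_2}{N_{t,2,x}}\le\frac{b_l}{N_{t,l,x}}+O(m^{-2})+\tilde O(m^{-1}t^{-1/2}).$$

For $t\le m^{9/5}$, the errors are $o(1/t)$. Therefore

$$N_{t,l,x}/b_l\le(1+o(1))\,N_{t,2,x}/b_2.\tag{16}$$

**Step 2: the scores stay balanced.** Put $w=\lceil m^{1/4}\rceil$. We claim that there is a fixed integer $n_0\ge d$ such that

$$V_t-V_{t,j}=O(w/t^2)\qquad\text{for all }j\ne1\text{ and }n_0m\le t\le m^{9/5}.\tag{17}$$

Let $Q=(1-\beta)/\beta<4$, and choose $Q'>Q$ with $Q'^2<4Q$. By (T3), $\sum_{l\ne1}N_{a,l,x}\le Q'N_{a,1,x}$ once $a/m$ exceeds a suitable constant. For such $a\le m^{9/5}$, (16) and the arithmetic–geometric mean inequality give

$$\sum_{l\ge3}\frac{N_{a,l,x}^2}{b_l}\le(1+o(1))\frac{N_{a,2,x}\sum_{l\ge3}N_{a,l,x}}{b_2}\le(1+o(1))\frac{Q'^2N_{a,1,x}^2}{4b_2}.\tag{18}$$

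Take a window $(a,a+w]$, inside one day of context $x$, in which arm 2 is not played. By (T3), arm 1 is played $(\beta+o(1))w$ times. So (13) gives

$$V_{a,2}-V_{a+w,2}=(1+o(1))\frac{\beta wb_2}{N_{a,1,x}^2}.\tag{19}$$

Within the window, each $V_{\cdot,l}$ is nonincreasing up to a total error $o(w/a^2)$, and so is their maximum. If $l\ge3$ is played $w_l$ times, then (14) at its last play gives

$$V_a-V_{a+w}\ge\frac{b_lw_l}{N_{a,l,x}^2}-o(w/a^2).$$

This also holds when $w_l=0$. Multiply by $N_{a,l,x}^2/b_l$ and sum over $l\ge3$. Using $\sum_{l\ge3}w_l=(1-\beta+o(1))w$ and (18), we obtain

$$V_a-V_{a+w}\ge(1-o(1))\,\frac{4Q}{Q'^2}\cdot\frac{\beta wb_2}{N_{a,1,x}^2}.$$

Since $4Q/Q'^2>1$, comparison with (19) shows that $V_\cdot-V_{\cdot,2}$ falls by $\gtrsim w/a^2$ over the window.

Now let $s\ge\eta t$ be the last play of arm 2 up to time $t$. Take $n_0$ large enough that the preceding estimates apply from time $s$ on. Cut $(s,t]$ at day boundaries, and cut each piece into windows and one shorter remainder. By (13), a remainder raises $V_\cdot-V_{\cdot,2}$ by at most $O(w/t^2)$. Each complete day contains $\lfloor m/w\rfloor\to\infty$ windows, so its net contribution is negative. There are at most two incomplete days. Together with (14) at time $s$, this proves (17) for $j=2$. By relabeling, it proves (17) whenever $b_j=b_2$.

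If $b_j<b_2$, let $s$ be the last play of $j$. In $(s,t]$, each play of arm 1 lowers $U_2-U_j$ by at least $(b_2-b_j)/t^2$, and no play raises it. By (T3), (13) and (14),

$$V_{t,2}-V_{t,j}\le t^{-2}\big[\tilde O(1+\sqrt{t-s})-(t-s)/C\big]\le\tilde O(t^{-2}).$$

This proves (17) for the remaining challengers.

**Step 3: conservation.** For $j\ge3$, put

$$G_{n,j,x}=u_{nm,j,x}-u_{nm,2,x},\qquad F_{n,j}=E_{nm,j}-E_{nm,2}.$$

Let $n_1=\lfloor m^{4/5}\rfloor$. By (13) and (17), for $n_0\le n\le n_1$,

$$\sum_xG_{n,j,x}=F_{n,j}+O\big(w/(nm)^2\big).$$

On a day of context $x$, only $G_{\cdot,j,x}$ changes. Also $G_{n_1,j,x}=O(m^{-9/5})$, because all counts are at least $\eta t$. Summing the daily changes, with congruences taken modulo $d$, gives

$$G_{n,j,x}+\sum_{\substack{n<r\le n_1\\ r\equiv x}}(F_{r,j}-F_{r-1,j})=O(m^{-7/4}).\tag{20}$$

Since $F_{r,j}=\tilde O((rm)^{-3/2})$, it follows that

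$$G_{n,j,x}=\tilde O(m^{-3/2})\qquad(n_0\le n\le n_1).\tag{21}$$

**Step 4: the counts are predictable.** For $n\ge n_0$, define counts $\bar N_{n,i,x}$ from $H_{n_0m}$ as follows. Let $\bar N_{n,1,x}$ be $N_{n_0m,1,x}$ plus $\beta$ times the number of periods of context $x$ in $(n_0m,nm]$. Divide the rest of the context-$x$ periods up to $nm$ among the challengers, fractionally, so that

$$b_j\big(1/\bar N_{n,1,x}+1/\bar N_{n,j,x}\big)$$

has a common value $\bar u_{n,x}$. This division exists and is unique: its total decreases continuously from $\infty$ to 0 as $\bar u_{n,x}$ ranges over $(b_2/\bar N_{n,1,x},\infty)$.

Two properties hold whenever all counts at time $n_0m$ are at least $\eta n_0m$:

$$\bar N_{n,i,x}\asymp nm,\qquad\bar U_{n-1}-\bar U_n\gtrsim\frac1{n^2m}\quad(n>n_0),\qquad\text{where }\bar U_n=\sum_x\bar u_{n,x}.\tag{22}$$

For the first, arm 1 and the largest challenger have counts $\gtrsim nm$. Hence $\bar u_{n,x}\lesssim1/(nm)$, which bounds every count below. For the second, on day $n$ arm 1's count rises by $\beta m$ and some challenger's count also rises. Evaluate $\bar u_{n,x}$ using that challenger.

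Let $n_2=\lfloor m^{1/10}\rfloor$, and take $n_0\le n\le n_2$ and $t=nm$. By (T3), $N_{t,1,x}-\bar N_{n,1,x}=\tilde O(\sqrt t)$. With (21), this shows that for some $z$ not depending on $j$,

$$b_j\big(1/N_{t,j,x}-1/\bar N_{n,j,x}\big)=z+\tilde O(m^{-3/2})\qquad(j\ne1).$$

Multiply by $N_{t,j,x}\bar N_{n,j,x}/b_j\asymp t^2$ and sum over $j$. The left side becomes $\tilde O(\sqrt t)$, so $z=\tilde O(m^{-3/2})$. Therefore

$$N_{t,i,x}-\bar N_{n,i,x}=\tilde O(t^2m^{-3/2})=\tilde O(m^{7/10}).$$

Let $\bar F_n$ be $F_{n,3}$ with every count replaced by its barred version, including in the arguments of $S$. By (T2),

$$|F_{n,3}-\bar F_n|=\tilde O\big(m^{7/20}t^{-2}+m^{7/10}t^{-5/2}\big).$$

These errors sum to $\tilde O(m^{-33/20})$ over $n_0\le n\le n_2$. The terms with $r>n_2$ in (20) sum to $\tilde O(m^{-31/20})$. So on $\mathcal A$,

$$\Xi:=G_{n_0,3,1}+\sum_{\substack{n_0<r\le n_2\\ r\equiv1}}(\bar F_r-\bar F_{r-1})=\tilde O(m^{-31/20}).\tag{23}$$

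**Step 5: this cancellation is unlikely.** We no longer assume $\mathcal A$. Condition on the algorithm's random seeds and on all noise variables except entries $n_0m+1,\ldots,(n_0+1)m$ of the sequence for arm 3 in context 2. This determines $H_{n_0m}$. We may assume that its counts are at least $\eta n_0m$, since otherwise $\mathcal A$ fails.

Then $\Xi$ is an affine function of the $m$ remaining independent Gaussians. Barred counts in context 2 do not change on days of context 1. The coefficient of entry $\nu$ is therefore

$$\frac2{d\Delta_3}\sum_{\substack{n_0<r\le n_2\\ r\equiv1}}(\bar U_{r-1}-\bar U_r)\,\frac{\mathbf 1\{\nu\le\bar N_{r,3,2}\}}{\bar N_{r,3,2}}.$$

By (22), every term is nonnegative. For a sufficiently large fixed $r\equiv1$, the indicator equals 1 for all $m$ entries, and that term is $\gtrsim m^{-2}$. Thus $\Xi$ is conditionally Gaussian with standard deviation $\gtrsim m^{-3/2}$. The bound (23) consequently has probability $\tilde O(m^{-1/20})$, and so does $\mathcal A$. ∎

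## G Proofs of the Main Results

### G.1 Proof of Proposition 1

*Part 1.* Consider an auxiliary algorithm that plays round-robin in week 1. In weeks $2,\ldots,W$, it alternates between arms 1 and 2 in context 1, and between arms 1 and 3 in all other contexts. It follows DTS after time $T=Wdm$.

On $\mathcal T$, every $t\ge T$ is regular, by the last paragraph of the proof of Lemma 3. Arm 1's share of $1/2$ in the prescribed weeks also suffices for (R2). Every challenger has $\underline N_{T,j}\le m$, so $M_T\lesssim m$. A sufficiently large fixed $W$ therefore gives (8). By Lemma 5, $\mathcal D$ has probability $1-o(1)$ under the auxiliary algorithm.

DTS gives every arm positive probability in every period, and the two algorithms differ in only finitely many periods. The auxiliary law of the trajectory is thus absolutely continuous with respect to its law under DTS. Hence $\mathbb P(\mathcal D)>0$.

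*Part 2.* Fix $\epsilon>0$, take $\gamma$ from Lemma 3, and let $\eta<\min(\kappa,\gamma/(2d))$. Let $T$ be the first $t\ge dm$ at which some count is below $\eta t$. By Lemmas 3 and 6, with probability at least $1-\epsilon-o(1)$, the event $\mathcal T$ and the conclusions of Lemma 3 hold, and $T\le m^2$.

On this event, $T>\gamma m/\eta>2dm$. By (R2), the small count belongs to a challenger. So (7) gives $L_s\lesssim\eta T$ for all $s\in[dm,T]$.

Take any challenger $j$, and let $s+1$ be its last play up to $T$. If $s<2dm$, then $\underline N_{T,j}\le2m$. Otherwise (5), (T4) and regularity give

$$\underline N_{T,j}-1\le\underline N_{s,j}\lesssim\ell_{s,j}\le L_s+3\log m.$$

In both cases $\ell_{T,j}\lesssim\eta T+m$. Hence

$$M_T+m\le C\eta(1+1/\gamma)\,T,$$

with $C$ independent of $\eta$. For small enough $\eta$, (8) holds. Lemma 5 gives $\liminf_m\mathbb P(\mathcal D)\ge1-\epsilon$. Its constant $A$ does not depend on $\epsilon$, which was arbitrary. ∎

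### G.2 Proof of Corollary 1

On $\mathcal D$, the stopping statistic eventually equals $\sqrt{2L_t}$. As $c\to0$, we have $\tau_c\to\infty$, and half the squared threshold is asymptotic to $\log(kt^2/c)$. The first claim follows from (3).

For the second, fix a context $x$. Obtain $\theta'$ from $\theta$ by raising $\theta_{2,x}$ by $\zeta=2d\Delta_2$, which makes arm 2 uniquely best. Put $n=\lfloor\sigma^2\log(1/c)/(2\zeta^2)\rfloor$. Let $B_x$ be the event that arm 1 is selected and $N_{\tau'_c,2,x}\le n$.

This event depends on the rewards of the pair $(2,x)$ only through the first $n$. Cauchy–Schwarz, applied to their likelihood ratio, gives

$$\mathbb P_\theta(B_x)^2\le e^{n\zeta^2/\sigma^2}\,\mathbb P_{\theta'}(B_x)\le c^{-1/2}\,O(c\log(1/c))\to0.$$

Under $\theta$, arm 1 is selected with probability tending to one. A union bound over $x$ shows that $\underline N_{\tau'_c,2}>n$ with probability tending to one.

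On $\mathcal D$, (4) gives $\underline N_{t,2}\le K+2At(\log m)/m$ for all $t$, with a finite random $K$. Hence $\tau'_c\ge nm/(4A\log m)$ on an event whose probability has lower limit at least $\mathbb P(\mathcal D)$ as $c\to0$. ∎

### G.3 Proof of Proposition 2

Once the counts are shown to be even across contexts, the balancing argument of Russo [2020] applies. All statements below hold almost surely, and limits are in $t$.

Let $\Psi_{t,i}$ be the sum of the probabilities used for arm $i$ up to time $t$. If it stayed bounded, arm $i$ would be played finitely often. Sample means are bounded, so Lemmas 1 and 2 would then bound $\psi_{t,i}$ below, a contradiction. Thus $\Psi_{t,i}\to\infty$ for every $i$.

Probabilities are constant between refresh times, and each context's share of those intervals tends to $1/d$. Lévy's extension of the Borel–Cantelli lemma gives $N_{t,i,x}/\Psi_{t,i}\to1/d$ along refresh times. Hence $\hat\theta_t\to\theta$, $\alpha_{t,1}\to1$ and $\Psi_{t,1}/t\to\beta$. By Lemma 1, along refresh times,

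$$\frac{\ell_{t,j}}t=(1+o(1))\frac{\Delta_j^2}{2\sigma^2(1/\beta+t/\Psi_{t,j})}.$$

Fix $\epsilon>0$. If $\Psi_{t,j}/t\ge p_j^\beta+\epsilon$ at a large refresh time, then some other challenger $l$ has $\Psi_{t,l}/t\le p_l^\beta$. It follows that $\ell_{t,j}-\ell_{t,l}\ge\epsilon't$ for some $\epsilon'>0$. By (5), $\psi_{t,j}\le e^{-\epsilon't}$.

The intervals starting at such times add only a finite total to $\Psi_{\cdot,j}$, and any single interval has length $o(t)$. Therefore $\limsup_t\Psi_{t,j}/t\le p_j^\beta+\epsilon$. Since $\epsilon$ is arbitrary and the shares sum to one, $\Psi_{t,j}/t\to p_j^\beta$.

Counts change by $o(t)$ between refresh times, so $N_{t,i,x}/t\to p_i^\beta/d$ along all times. Lemma 1 and (2) give $L_t/t\to1/\Gamma_\beta$. The limit for $\tau_c$ follows as in Section G.2. ∎
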